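# Learning Finite Automata from Queries: The Trade-off and Its Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many membership queries are needed to learn a deterministic finite automaton with $n$ states and $k$ letters when $E$ equivalence queries are allowed. For deterministic learners we determine this number up to a constant factor, uniformly in $k\ge2$ and in $E\le(1-\delta)(k-1)n$, for any fixed $\delta>0$. Over a fixed alphabet it is $\Theta(n^{2-2/E}k^{n/E})$. For growing alphabets we also obtain leading constants. We then show that randomized learners over a fixed alphabet can use $o(n^2)$ membership queries if and only if $E\ge(1-o(1))(k-1)n$. In particular, with $n$ equivalence queries they need $\Omega(kn^2)$ membership queries for every $k\ge3$, but only $O(n^2/\log n)$ for $k=2$.

## 1 Introduction

Angluin [Ang87] proved that membership and equivalence queries suffice to identify a deterministic finite automaton (dfa) in polynomial time. The version of her algorithm due to Rivest and Schapire [RS93] asks at most $n$ equivalence queries and $O(kn^2+n\log m)$ membership queries, where $m$ bounds the length of the counterexamples. It is natural to ask how the number $M$ of membership queries must vary with the number $E$ of equivalence queries.

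The closest earlier work is that of Balcázar, Díaz, Gavaldà and Watanabe [BDGW97]. Their Theorem 7.3 states that
$$M\ge c_0^2(k-1)n^2-c_0nE,\qquad c_0\approx 1/4.$$
At $E=n$ this gives nothing for $k\le5$, and they ask what happens for small alphabets and for $E$ close to $n$. For $E=n/h$, their Theorem 7.5 gives $\Omega(n^2k^{h-4}/h^3)$, against the $O(n^2k^h)$ queries of the lookahead algorithm of [BDGW94, BGHM96]. Kruger, Garhewal and Vaandrager [KGV23] later improved the bound on the combined number of queries, simplified its proof, and analyzed another algorithm with lookahead. To our knowledge, no previous result determines the order of $M$ as a function of $E$, its leading constant, or the point where quadratically many queries cease to be necessary.

Our main tool is a simple combinatorial object, the *schedule*. We show that the cost of the best schedule is, up to constants, the optimal value of $M$ for all $E\le(1-\delta)(k-1)n$. Over a fixed alphabet this gives
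$$M=\Theta\big(n^{2-2/E}k^{n/E}\big).$$
A special case of the lower bound is
$$M>\frac{\big((k-1)(n-1)-E\big)^2}{k}-E\qquad\text{for } E<(k-1)(n-1).$$
For large alphabets, this replaces the constant $1/16$ of Theorem 7.3 by the optimal constant $1$. It also extends the range of $E$ by a factor of four, which is again optimal.

For randomized learners we characterize exactly when $o(n^2)$ membership queries suffice. The answer at $E=n$ separates two letters from three or more. The learner behind this result is not computationally efficient. For deterministic learners we leave open the window $E=(1\pm o(1))(k-1)n$, which contains the case $k=2$, $E=n$.

## 2 Preliminaries

Throughout, $\Sigma$ has $k\ge2$ letters, $\lambda$ is the empty word, $n\ge8$ and $E\ge1$. Let $\mathcal C$ be the class of languages accepted by complete dfa with at most $n$ states. We identify languages with their characteristic functions.

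The learner knows $n$ and $\Sigma$, and a teacher holds a target $T\in\mathcal C$. A membership query $x$ returns $T(x)$. An equivalence query is a dfa $\mathcal H$, and returns YES if $L(\mathcal H)=T$ and a counterexample otherwise. The teacher may choose the counterexample using the whole dialog so far. The learner *succeeds* when it receives YES. A learner that is not told $n$ must also end in this way, so our lower bounds apply to it. Unless stated otherwise, running time and hypothesis size are unrestricted.

Let $D(n,k,E)$ be the least $M$ such that some deterministic learner succeeds, within $M$ membership and $E$ equivalence queries, in every dialog whose counterexamples have length at most $m$. Our estimates of $D$ hold for every $m$ with $2n\le m\le2^n$, so we omit this parameter. Let $R(n,k,E)$ be the least $M$ such that some randomized learner succeeds within these budgets with probability at least $2/3$ against every teacher, with no limit on counterexample length.

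Given a language $L$ and a set $V$ of words, the *row* of a word $x$ is $(L(xw))_{w\in V}$. We use the following result of Vasilevskii and Chow twice, and include its short proof.

**Lemma 2.1** [Vas73, Cho78] *Let $L$ be accepted by a dfa with $p$ states. Let $S$ and $V$ contain $\lambda$, and let $S$ consist of $p$ words with distinct rows. If $g\ge1$ and $L'\ne L$ agrees with $L$ on $S\Sigma^{\le g}V$, then every dfa for $L'$ has at least $p+g$ states.*

*Proof.* Let $\mathcal A$ be the dfa for $L$, and suppose that $\mathcal A'$ accepts $L'$ with fewer than $p+g$ states. Let $Q_d$ be the set of states of $\mathcal A'$ reached by $S\Sigma^{\le d}$. Since $|Q_0|=p$, we have $Q_{d+1}=Q_d$ for some $d<g$.

Two words of $S\Sigma^{\le g}$ that reach the same state of $\mathcal A'$ have equal rows, so they reach the same state of $\mathcal A$. By induction on $|x|$, every word $x$ therefore reaches the same pair of states as some word of $S\Sigma^{\le d}$. The two languages agree on those words, so $L=L'$, a contradiction. □

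We also need the standard estimate
$$\ln|\mathcal C|\le(k-1)n\ln n+3n.\tag{1}$$
Indeed, a minimal dfa with $p$ states has $(p-1)!$ distinct labelings with a prescribed initial state. Hence there are at most $2^pp^{kp}/(p-1)!\le p(2e)^pp^{(k-1)p}$ such automata up to isomorphism. Summing over $p\le n$ gives (1).

## 3 Schedules

By Lemma 2.1, a learner that knows about $v$ states can spend about $v^2k^g$ membership queries to make the next counterexample worth $g$ new states. A schedule records how large this gain should be at each stage.

**Definition 3.1** *A* schedule *is a sequence of integers $1=v_0<v_1<\dots<v_j=n$. Step $i$, for $0\le i<j$, starts at $v_i$, has length $g_i=v_{i+1}-v_i$, and has cost $v_i^2k^{g_i}$. The cost of a schedule is the largest cost of its steps. We write $F=F(n,k,E)$ for the least cost of a schedule with at most $E$ steps.*

A last step starting at $v$ costs $v^2k^{n-v}$. This is log-concave in $v$, so its minimum on $[1,n-1]$ is at an endpoint. As $n\ge8$, we get
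$$F\ge k(n-1)^2,\tag{2}$$
with equality when $E\ge n-1$.

### 3.1 Estimating the Cost

It is convenient to have the long steps first.

**Lemma 3.2** *Some schedule with at most $E$ steps has nonincreasing step lengths and cost at most $3F$.*

*Proof.* From $v$, take the longest step $g\le n-v$ with $v^2k^g\le3F$. These lengths are nonincreasing. Compare with an optimal schedule $(v_i)$. If $v=v_i+x$ with $0\le x<g_i$, then
$$v^2k^{v_{i+1}-v}\le(1+x)^22^{-x}\,v_i^2k^{g_i}\le3F.$$
So the step from $v$ reaches at least $v_{i+1}$, and we arrive at $n$ within $E$ steps. □

**Lemma 3.3** *Let $X=n^{2-2/E}k^{(n-1)/E}$. Then $X/23\le F\le kX$.*

*Proof.* Put $y=(n-1-2\log_kn)/E>0$, so that $X=n^2k^y$. Take a first step of length $\lceil y+2\log_kn\rceil$ and then steps of length $\lceil y\rceil$, truncating at $n$. This takes at most $E$ steps, each of cost at most $kX$.

Conversely, let the schedule of Lemma 3.2 have $j\le E$ steps. By concavity, $v_i\ge in/j$. The product of the step costs is therefore at least $k^{n-1}n^{2j-2}(j!/j^j)^2$. Since $j!/j^j\ge e^{-j}$ and $k^{n-1}\ge n^2$,
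$$3F\ge e^{-2}n^2(k^{n-1}/n^2)^{1/j}\ge e^{-2}X.\qquad\square$$

### 3.2 Balancing a Schedule

A *block* is a maximal run of steps of equal length. Our learner will pay once for each block, so we want few of them.

**Lemma 3.4** *Some schedule with at most $E$ steps has at most three blocks and cost at most $75F$.*

*Proof.* Start from the schedule of Lemma 3.2, with $j$ steps. We may assume $j\ge2$. Write $n-v_1=q(j-1)+r$ with $0\le r<j-1$. Keep the first step, and follow it by $r$ steps of length $q+1$ and then $j-1-r$ steps of length $q$.

To bound the cost, put $t_b=\sqrt{3F/k^b}$ for $b\ge1$. In the original schedule, $i\ge1$ and $g_i\ge b$ imply $ib\le v_i\le t_b$. There are thus at most $t_b/b$ such indices, and
$$\sum_{i=1}^{j-1}(g_i-b+1)\le\sum_{b'\ge b}\frac{t_{b'}}{b'}\le\frac{4t_b}{b}.$$

For $b=q$ the left side is $r+j-1$, so $n-v_1\le q(r+j-1)\le4t_q$. Also $g_1\ge q$, so $v_1\le t_q$. Hence $n\le5t_q$, and the new steps of length $q$ cost at most $25t_q^2k^q=75F$.

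For $b=q+1$ the left side is $r$, so $(q+1)r\le4t_{q+1}$. If $r\ge1$, then $g_1\ge q+1$ and $v_1\le t_{q+1}$. The new steps of length $q+1$ thus start below $5t_{q+1}$, and they also cost at most $75F$. □

## 4 Learning along a Schedule

We combine the reduced tables of [RS93] with the lookahead of [BDGW94, BGHM96]. The new feature is that the lookahead varies with the size of the table, as dictated by a schedule.

### 4.1 The Algorithm

The learner keeps sets $S$ and $V$, both initially $\{\lambda\}$. The words of $S$ always have distinct rows for $T$, so $|S|\le n$. The table is *closed* if every $sa\in S\Sigma$ has the row of some $s'\in S$. In that case it defines a dfa $\mathcal H$ with state set $S$, initial state $\lambda$, accepting states $S\cap T$, and transitions $s\xrightarrow{a}s'$.

We recall how [RS93] uses a word $a_1\cdots a_r$ that $\mathcal H$ misclassifies. Let $s_i$ be the state after $i$ letters. The value $T(s_ia_{i+1}\cdots a_r)$ differs at $i=0$ and at $i=r$. Binary search therefore finds $i$ with $T(s_ia_{i+1}w)\ne T(s_{i+1}w)$, where $w=a_{i+2}\cdots a_r$. Adding $s_ia_{i+1}$ to $S$ and $w$ to $V$ keeps the rows distinct. We call this a *refinement*.

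Fix a schedule with $j$ steps. Put $g(p)=v_{i+1}+1-p$ for $v_i<p\le v_{i+1}$, and $g(1)=v_1-1$. The learner stores all answers and proceeds as follows.

1. Obtain the labels of the *test set* $S\Sigma^{\le g(|S|)}V$.
2. If some $sa\in S\Sigma$ has a new row, add it to $S$ and go to 1.
3. If $\mathcal H$ misclassifies a stored counterexample, or a word of any test set so far, refine with that word and go to 1.
4. Ask the equivalence query $\mathcal H$. If it fails, store the counterexample and go to 3.

Each return to 1 enlarges $S$, so the algorithm terminates with YES.

**Lemma 4.1** *The algorithm asks at most $j$ equivalence queries.*

*Proof.* Suppose that a query with $p$ states fails. It agrees with $T$ on the current test set. The next queried dfa also agrees with $T$ on that set, and differs from its predecessor on the counterexample.

If $v_i<p\le v_{i+1}$, Lemma 2.1 shows that the next dfa has at least $p+g(p)>v_{i+1}$ states. If $p=1$, its language is nonconstant but is constant on words shorter than $v_1$. A shortest word with the other label then visits more than $v_1$ distinct states.

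Thus, after $i\ge1$ failures, the next query has more than $v_i$ states. Since $v_j=n$, at most $j-1$ queries fail. □

### 4.2 Query Complexity

**Lemma 4.2** *The algorithm asks at most*
$$\sum_{\text{blocks}}\gamma(k,v)\,v^2k^g+O(n\log(m+n))$$
*membership queries, where $v$ and $g$ are the start and length of the last step of the block. Here $\gamma(k,v)\le44$, and $\gamma(k,v)\to1$ as $k,v\to\infty$.*

*Proof.* The sets $S$ and $V$ only grow, and $|V|\le|S|$. Assign the test set with $|S|=p$ to the step $i$ with $v_i<p\le v_{i+1}$, and assign $p=1$ to step $0$.

Within one block, the test sets with $p\le v+1$ all lie in a single set $S\Sigma^{\le g}V$ with $|S|\le v+1$. The remaining ones have $p=v+1+x$ and lookahead $g-x$, for $1\le x<g$. Their union has at most $\gamma(k,v)v^2k^g$ words, where
$$\gamma(k,v)=\frac{k}{k-1}\sum_{x\ge0}\Big(1+\frac{1+x}{v}\Big)^2k^{-x}\le2\sum_{x\ge0}(2+x)^22^{-x}=44.$$
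The limit follows from the same formula.

There are fewer than $n$ refinements. Each uses a counterexample, or a word at most $2n$ letters longer than a member of $V$. All these words therefore have length at most $m+2n^2$, which gives the last term. □

Running the algorithm on the schedule of Lemma 3.4 gives our upper bound. That schedule is easily computed, since $F$ can be found by dynamic programming.

**Theorem 4.3** *For all $n,k,E$, some deterministic learner succeeds with at most $E$ equivalence queries and $O(F(n,k,E)+n\log m)$ membership queries, with an absolute implied constant. Its hypotheses have at most $n$ states, and its running time is polynomial in $F$ and $m$.*

## 5 Saving Membership Queries by Randomization

By (2), no schedule goes below the order $kn^2$. A different method does so when $E$ approaches $(k-1)n$.

**Theorem 5.1** *For each $k\ge2$ there is $C_k$ such that, for all large $n$ and all $E=(1-\delta)(k-1)n$ with $0\le\delta\le1/2$,*
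$$R(n,k,E)\le C_k\Big(\delta+\frac1{\log n}\Big)n^2.$$

Our starting point is the generalized halving algorithm of [BGHM96], which asks a membership query when some word is uncertain enough and otherwise proposes the majority vote. We exploit two further facts. A word whose label is surprising with probability $\pi$ yields about $\pi\ln(1/\pi)$ information on average, though only about $\pi$ in the worst case. Moreover, for dfa, words with $\pi=\Omega(1/n)$ cannot be absent for many rounds. The proof takes the rest of this section.

### 5.1 The Learner

Group together words that belong to the same members of $\mathcal C$. There are finitely many groups, and each is regular. Restrict the learner to querying one representative of each group, proposing unions of groups, and reading only the group of a counterexample. With bounded budgets, learner and teacher now play a finite game. By the minimax theorem, used as in [Yao77], it suffices to give, for each distribution on teachers, a deterministic learner that succeeds with probability at least $2/3$.

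Fix such a distribution. At each moment, let $\nu$ be the conditional distribution of $T$ given the dialog, and put
$$L=\{x:\nu(x\in T)>1/2\},\qquad\pi=\max_x\nu\big(T(x)\ne L(x)\big)\le1/2.$$
Set $\eta=e^{-30}k^{-10}$, $\Lambda=\ln(n/\eta)$ and $A=\delta(k-1)n\ln n$. The learner keeps a *debt* $y$, initially $A+\Lambda$. It repeats the following, with $u=\min(y,\Lambda)$, until it succeeds or has made $E$ equivalence queries.

- If $\pi>e^{-u}$, it makes a *probe*: a membership query on a word attaining $\pi$. It pays $\pi\ln(1/\pi)$ of its debt.
- Otherwise it makes a *guess*: an equivalence query for $L$. It pays $u$. If the run continues, $\Lambda$ is added to the debt.

The debt never becomes negative, so the total paid is at most
$$K=A+E\Lambda=(k-1)n\ln n+E\ln(1/\eta).$$

We count the probes. A probe has $e^{-u}<\pi\le1/2$. Hence $u>\ln2$, and by concavity the probe pays at least $\min(ue^{-u},\frac12\ln2)\ge ue^{-u}/2$.

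The debt exceeds $\Lambda$ only during an initial part of the run, in which failed guesses leave it unchanged. That part has at most $1+2Ae^\Lambda/\Lambda$ probes. Afterwards, before each guess, there are $O(e^i/i)$ probes with $i-1<y\le i$. Summing over $i\le\lceil\Lambda\rceil$ gives $O(e^\Lambda/\Lambda)$ probes per guess. The total is
$$O\big((A+E)e^\Lambda/\Lambda\big)=O_k\big((\delta+1/\log n)n^2\big).$$
It remains to bound the probability that all $E$ guesses fail.

### 5.2 Confident Guesses

Call a guess *confident* if it is made when $\pi\le\eta/n$. In the analysis, we treat the majority vote as a slightly unreliable membership oracle and build a table from it.

**Lemma 5.2** *For $n\ge40$, the probability of making at least $n/2$ confident guesses is at most $0.1$.*

*Proof.* Let $L_1,L_2,\dots$ be the confident guesses, and let $p_i$ be the size of the minimal dfa for $L_i$. We have $L_{i+1}\ne L_i$, because $L_{i+1}$ is correct on the counterexample to $L_i$.

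First, $p_i<2n$. Otherwise take $2n$ words that are pairwise inequivalent for $L_i$. For each pair $\{s,s'\}$, list $sw$ and $s'w$ for some separating suffix $w$. The list has fewer than $4n^2$ entries. Any dfa with at most $n$ states merges at least $n$ of the pairs, and so disagrees with $L_i$ on at least $n$ entries. This forces $\pi\ge1/(4n)$, a contradiction.

Start with $S=V=\{\lambda\}$. At the $i$-th confident guess, compute rows using $L_i$. Delete words from $S$, keeping $\lambda$, until each row that occurs does so once. Then, while $|S|<p_i$, add a word inequivalent to all those in $S$. If its row duplicates another, add one separating suffix to $V$. From then on, *watch* every triple $(s,z,w)\in S\times\Sigma^{\le10}\times V$.

A watched triple *flips* at $i$ if $L_i(szw)\ne L_{i+1}(szw)$. Let $\phi_i$ count these flips. Rows with no flip stay distinct, so the next update deletes at most $\phi_i$ words, and $p_{i+1}\ge p_i-\phi_i$. If $\phi_i=0$, Lemma 2.1 gives $p_{i+1}\ge p_i+10$. In either case,
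$$p_{i+1}\ge p_i+10-11\phi_i.$$
Stop the construction, before the next update, once there have been $n/4$ flips in total. If there are at least $n/2$ confident guesses, it must stop. Otherwise some $p_i$ would be at least $10(n/2-1)-11n/4\ge2n$.

Before it stops, at most $2n+n/4\le3n$ words ever enter $S$, and no more enter $V$. Thus at most $18k^{10}n^2$ triples are watched.

Condition on the dialog up to a confident guess, and consider a watched triple. Its current label is wrong with probability at most $\eta/n$. At the time of its next flip, if there is one, that label is wrong with conditional probability at least $1/2$. The probability of another flip is therefore at most $2\eta/n$. Applying this after each flip bounds the expected number of flips of the triple by $4\eta/n$.

The expected total is at most $72\eta k^{10}n$. By Markov's inequality, it reaches $n/4$ with probability at most $288\eta k^{10}<0.1$. □

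### 5.3 Accounting for Information

**Lemma 5.3** *For large $n$, the probability that all $E$ guesses fail and at least one is not confident is at most $0.15$.*

*Proof.* A guess that is not confident has $u<\Lambda$, so it clears the debt. Every later guess clears it too. On the event in question, the total paid is therefore exactly $K$.

Let $Z=\ln(1/\nu(T))\ge0$, where $T$ is the actual target. Its initial value satisfies $\mathbb E\,e^{Z_0}\le|\mathcal C|$. Hence $Z_0\le\ln|\mathcal C|+3$ with probability at least $0.95$.

A probe never increases $Z$. With conditional probability $\pi$ its answer contradicts $L$, and then $Z$ drops by $\ln(1/\pi)$. Let $Y$ be the sum of these drops minus the amount paid by probes. This is a martingale, and each probe has conditional variance at most $\pi\ln^2(1/\pi)\le\Lambda\pi\ln(1/\pi)$. So $\mathbb E\,Y^2\le\Lambda K=o(n^2)$, and $Y\ge-n$ with probability at least $0.95$.

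Now consider a failed guess that pays $u$ and changes $\nu$ to $\nu'$. Put $\xi=e^u\nu(T)/\nu'(T)$. Every language in the support of $\nu'$ disagrees with $L$ on the counterexample. Conditional on the dialog including that counterexample, the expectation of $\xi$ is therefore
$$e^u\,\nu(\operatorname{supp}\nu')\le e^u\pi\le1.$$
The guess decreases $Z$ by $u-\ln\xi\ge u-\xi$. With probability at least $0.95$, the sum of $\xi$ over all failed guesses is at most $20E$.

Suppose that these three estimates hold, all guesses fail, and $K$ is paid. Then $K-n-20E\le Z_0\le\ln|\mathcal C|+3$. By (1) and $\ln(1/\eta)\ge30$, this gives $10E\le4n+3$, contradicting $E\ge n/2$. □

Since $E\ge n/2$, Lemmas 5.2 and 5.3 bound the failure probability by $1/4$. This proves Theorem 5.1.

## 6 Lower Bounds and Open Problems

Hiding a path that membership queries cannot find goes back to [Vas73, Ang81]. In [BDGW97], the paths join two fixed trees. We instead let the states of each revealed path serve as both sources and destinations for later paths, so that no states are spent on a fixed frame. This is possible with the reversible automata of [Ang82], which are also the folded graphs of [Sta83].

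A *reversible graph* $G$ is a strongly connected rooted digraph with edges labeled by letters, in which each vertex has at most one outgoing and at most one incoming edge with each label. Let $L(G)$ be the set of labels of walks from the root to itself. If $G$ has at most $n-1$ vertices, adding a sink shows that $L(G)\in\mathcal C$.

An *ear* of length $\ell\ge1$ is a triple $(s,z,t)$ with $z\in\Sigma^\ell$, such that $s$ has no outgoing edge labeled $z_1$ and $t$ has no incoming edge labeled $z_\ell$. To *attach* it, add a path labeled $z$ from $s$ to $t$ through $\ell-1$ new vertices. The graph remains reversible.

**Lemma 6.1** *Let $G$ be a reversible graph with $v$ vertices and $kv-f$ edges, and let $\ell\ge1$.*

*(a) There are at least $f^2k^{\ell-2}$ ears of length $\ell$.*

*(b) For each $x\notin L(G)$, at most one of them makes $x$ accepted when attached.*

*Proof.* (a) Let $f_a$ be the number of vertices with no outgoing $a$-edge. Equally many have no incoming $a$-edge, and $\sum_af_a=f$. For $\ell\ge2$ there are exactly $f^2k^{\ell-2}$ ears. For $\ell=1$ there are $\sum_af_a^2\ge f^2/k$.

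(b) An accepting walk for $x$ must use the ear. Read $x$ forward from the root in $G$. The reading gets stuck exactly where the walk first enters the ear. This determines $s$, and the next $\ell$ letters determine $z$. Reading $x$ backward from the root gets stuck exactly where the walk last leaves the ear, which determines $t$. □

We can now match Theorem 4.3.

**Theorem 6.2** *Let $E<(k-1)(n-1)$, and put*
$$\rho=\frac{(k-1)(n-1)-E}{k(n-1)}.$$
*Every deterministic learner that succeeds with $E$ equivalence and $M$ membership queries has*
$$M>\rho^2F(n,k,E)-E\ \ge\ \frac{\big((k-1)(n-1)-E\big)^2}{k}-E,$$
*even if all counterexamples have length at most $2n$.*

*Proof.* The second inequality is (2). For the first, we begin by choosing the lengths of the ears.

Put $u_0=1$ and $u_{i+1}=u_i+d_i$, where $d_i$ is the least $d\ge0$ with $u_i^2k^{d+1}\ge F$. The $d_i$ are nonincreasing, and $d_i>0$ implies $u_i^2k^{d_i}<F$. If $u_E\ge n$, truncating this sequence would give a schedule of at most $E$ steps and cost below $F$. Hence $u_E\le n-1$.

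Increase $d_0$ by $n-1-u_E$, keep the other $d_i$, and update the $u_i$. Now $u_E=n-1$, and the $d_i$ are still nonincreasing. Thus, for $0\le i<E$,
$$u_i\ge\frac{i(n-1)}E,\qquad u_i^2k^{d_i+1}\ge F.$$

Start with one vertex and no edges. After attaching any ears of lengths $d_0+1,\dots,d_{i-1}+1$, the graph has $u_i$ vertices and $u_i-1+i$ edges. So $f\ge(k-1)u_i-i\ge\rho ku_i$. By Lemma 6.1(a), the number of ears of length $d_i+1$ is at least
$$\rho^2u_i^2k^{d_i+1}\ge\rho^2F.$$

Suppose that $M+E\le\rho^2F$. The adversary maintains such a graph $G$, consistent with all its answers, and answers membership queries according to $L(G)$.

When an equivalence query $\mathcal H$ arrives, $i<E$ ears have been attached, and at most $M+E-1$ words have been declared negative. By Lemma 6.1(b), some ear $(s,z,t)$ of length $d_i+1$ makes none of them accepted. Let $x$ consist of a shortest word from the root to $s$, then $z$, then a shortest word from $t$ to the root. Then $x\notin L(G)$ and $|x|\le2u_i+d_i\le2n$.

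If $\mathcal H$ accepts $x$, the adversary returns $x$ as a negative counterexample. Otherwise it attaches the ear and returns $x$ as a positive counterexample. In both cases all answers remain consistent with the graph.

The final graph has at most $n-1$ vertices. Its language is a target in $\mathcal C$ on which the learner has not succeeded. □

Together with Theorem 4.3, Lemma 3.3 and (2), this gives the main result.

**Theorem 6.3** *Fix $\delta>0$. For all large $n$, all $k\ge2$ and all $1\le E\le(1-\delta)(k-1)n$,*
$$D(n,k,E)=\Theta\big(F(n,k,E)\big),$$
*with constants depending only on $\delta$. For fixed $k$, this is $\Theta(n^{2-2/E}k^{n/E})$.*

For growing alphabets, the two bounds also agree in their leading constants.

**Corollary 6.4** *Fix an integer $h\ge1$ and $\beta>0$. Let $n,k\to\infty$ with $E=o(kn)$, and suppose that $r=n-1-(h-1)E$ satisfies $\beta n\le r\le E$. Then*
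$$D(n,k,E)=(1+o(1))\,h^2r^2k^h.$$
*In particular, $D(n,k,E)=(1+o(1))kn^2$ when $n-1\le E=o(kn)$.*

*Proof.* Take $r$ steps of length $h$, followed, if $h\ge2$, by $E-r$ steps of length $h-1$. In Lemma 4.2 the first block contributes $(1+o(1))h^2r^2k^h$. Everything else contributes $O(n^2k^{h-1})$.

For the lower bound, the same schedule shows that $F\le n^2k^h$. In an optimal schedule, a step of length at least $b>h$ therefore starts at a point $v\le nk^{(h-b)/2}$. Hence
$$\sum_i\max(g_i-h,0)\le\sum_{b>h}nk^{(h-b)/2}=o(n).$$
There are at most $E$ steps and their lengths sum to $n-1$, so at least $r-o(n)$ of them have length at least $h$. The last of these starts at $hr-o(n)$ or later. Thus $F\ge(1-o(1))h^2r^2k^h$. Now apply Theorem 6.2, in which $\rho\to1$ and $E=o(F)$. □

Randomized lower bounds for dfa were considered in [BDGW94]. Lemma 6.1 yields a quadratic one all the way to the threshold.

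**Theorem 6.5** *There is $c>0$ such that, for every $0<\delta<1$, all $n\ge n_0(\delta)$, all $k\ge2$ and all $E\le(1-\delta)(k-1)n$,*
$$R(n,k,E)\ge c\,\delta^4kn^2.$$

*Proof.* We construct a random teacher against which every deterministic learner with few queries usually fails. Averaging then gives the randomized bound. Put $p=n-1$, $N=(k-1)p$ and $\varepsilon=\delta/100$. For large $n$, we have $E\le(1-50\varepsilon)N$.

*The target.* Take vertices $0,\dots,p-1$, root $0$, and a letter $a$ acting as $s\mapsto s+1\bmod p$. For each $b\ne a$, independently choose a uniform injection $\sigma_b$ from the vertices into the vertices together with $\lceil\varepsilon p\rceil$ dummy points. Call the $N$ pairs $(s,b)$ with $b\ne a$ *slots*. Declare each slot *broken* independently with probability $\varepsilon$. A slot carries the edge $s\xrightarrow{b}\sigma_b(s)$ unless it is broken or $\sigma_b(s)$ is a dummy point. Let $T$ be the language of this reversible graph.

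A slot is empty with probability at most $3\varepsilon$. So, with probability at least $0.9$, at least $(1-30\varepsilon)N$ slots carry edges.

To *expose* a slot is to reveal its image and whether it is broken. Given any exposed slots, a new slot is broken with probability $\varepsilon$, and has any prescribed image with probability at most $1/(\varepsilon p)$.

*The teacher.* Let $G$ consist of the $a$-cycle and the exposed edges. To *test* a word, the teacher determines whether it is in $T$ and, if so, exposes all slots on its walk. The *yield* of the test is the number of newly exposed slots. A membership query is answered by one test.

For an equivalence query $\mathcal H$, consider the *elementary* words $a^sba^{p-t}$, where $s,t$ are vertices and $b\ne a$. Such a word is in $T$ exactly when the edge $s\xrightarrow{b}t$ exists. While some elementary word lies in $L(\mathcal H)\setminus L(G)$, the teacher tests the first one, and returns it if it is not in $T$. If none remains, the teacher exposes new slots in a fixed order until it finds an edge. It returns the elementary word of that edge, which $\mathcal H$ rejects. If it finds no edge, we count the run as a success for the learner. This is the only way the learner can succeed.

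With $M$ membership queries there are at most $J=M+E+N$ tests. At most $E$ edges are exposed outside tests. Except with probability $0.1$, success therefore requires a total yield $W\ge20\varepsilon N$.

*Bounding the yield.* Fix nonnegative integers $j_1,\dots,j_J$. We claim that these are the yields, padded with zeros, with probability at most
$$\prod_{i:\,j_i>0}\frac{(1-\varepsilon)^{j_i-1}}{\varepsilon p}.\tag{3}$$

Consider a modified run. If $j_i=0$, test $i$ is answered according to $L(G)$ and exposes nothing. If $j_i>0$, its word is traced, exposing slots as they are met, and the run aborts unless the word is accepted with yield exactly $j_i$. The run also aborts if it ends before a test with $j_i>0$. Whenever the real run has the prescribed yields, the modified run coincides with it and does not abort.

The modified run depends on the target only through exposed slots, so the conditional bounds above apply. To survive a test with $j_i>0$, the first $j_i-1$ new slots must be unbroken. The last must then supply an edge that makes the word accepted. By Lemma 6.1(b) with $\ell=1$, at most one edge does so. This proves (3).

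Let $\theta=1+\varepsilon/2$. Summing (3) over all sequences gives
$$\mathbb E\,\theta^W\le\Big(1+\sum_{j\ge1}\frac{\theta^j(1-\varepsilon)^{j-1}}{\varepsilon p}\Big)^J\le\exp\Big(\frac{3J}{\varepsilon^2p}\Big).$$
Since $\ln\theta\ge\varepsilon/4$, if $J\le\varepsilon^4Np$ then
$$\Pr[W\ge20\varepsilon N]\le\exp(3\varepsilon^2N-5\varepsilon^2N)\le0.1$$
for large $n$. The learner then succeeds with probability at most $0.2$. Hence $M>\varepsilon^4Np-2N$, as required. □

Theorems 5.1 and 6.5 locate the threshold.

**Corollary 6.6** *For fixed $k\ge2$ and any function $E=E(n)$,*
$$R(n,k,E)=o(n^2)\quad\text{if and only if}\quad\liminf_{n\to\infty}E/n\ge k-1.$$
*Moreover, $R(n,k,n)=\Omega(kn^2)$ uniformly for $k\ge3$, whereas $R(n,2,n)=O(n^2/\log n)$.*

The constant $k-1$ in the range of Theorem 6.3 cannot be increased either. For $q\ge2$, the generalized halving algorithm queries any word on which at least a $1/q$ fraction of the consistent languages is in the minority, and otherwise proposes the majority. It uses at most $q\ln|\mathcal C|$ membership queries and $1+\ln|\mathcal C|/\ln q$ equivalence queries. Taking $q=n^{1/(1+\delta/2)}$ and using (1), we get $D(n,k,E)=o(kn^2)$ whenever $E\ge(1+\delta)(k-1)n$.

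Three questions remain. The first is whether $D(n,2,n)=\Theta(n^2)$. By Corollary 6.6, a proof would have to use determinism in an essential way. The second is whether the bound $R(n,2,n)=O(n^2/\log n)$ is tight. Finally, the targets in [BDGW97] are acyclic, while ours use cycles, and we do not know the leading constant for acyclic targets.
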